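# Exact minimax risk of sparse signal estimation under adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We find the exact asymptotics of the minimax squared error under adaptive sampling with total energy $n$. The signal has at most $n^{1-\beta}$ non-zero components, each at least $r\sqrt{\log n}$, and all $\beta\in(0,1)$ and $r>0$ are covered. The oracle order $n^{1-2\beta}$ is attainable if and only if $r^2>2\beta$, and the best constant is then $r^2/(r^2-2\beta)$. Three experiments achieve this constant, while two do not. A single procedure can be asymptotically minimax for all $r$ if and only if $\beta\le 1/2$.

## 1. Introduction

An experimenter who samples a sparse signal adaptively has to locate the non-zero components and to measure them, and both tasks draw on the same energy. In this paper we determine how the energy should be divided and what error results.

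The starting point is the non-adaptive model

$$y_i=\mu_i+\varepsilon_i,\quad i=1,\dots,n, \tag{1}$$

with independent standard normal errors and at most $s=n^{1-\beta}$ non-zero means. Its minimax risk is at least of order $s$, however large these means are. The dependence of the risk on their size was studied by Ndaoud [9]. Haupt, Castro and Nowak [6] allowed the same total energy to be spent in several experiments. Their *Distilled Sensing* algorithm discards unpromising components after each one.

Ordin [10] applied this algorithm to estimation and obtained the result closest to ours. He assumes that $\beta<1/3$ and that the non-zero components are at least $r\sqrt{\log n}$, where $r^2>10\beta/\delta$ for some $\delta\in(0,1)$. His Theorem 2.1 bounds the risk by $Kn^{1-2\beta}$. The proof gives $K=6$ and uses a number of experiments of order $\log n$. The benchmark is the oracle risk $s^2/n=n^{1-2\beta}$, available when the support is known.

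Several neighbouring problems are well understood. Malloy and Nowak [8] and Castro [4] showed that exact recovery of the support becomes possible at amplitude about $\sqrt{2\log s}$. Arias-Castro, Candès and Davenport [1] proved that, with no lower bound on the amplitudes, adaptive sampling still has risk at least a constant times $s$. Wei and Hero [12] bounded the Bayes error on the support for two experiments under a Bernoulli–Gaussian prior. These results do not give the minimax risk on the class considered in [10].

We compute that risk up to a factor $1+o(1)$, over all designs and estimators and for all $\beta$ and $r$. We also compute it for two experiments, and we find the price of not knowing $r$.

Some of our tools come from the papers above. Screening is done by truncated one-sided versions of Wald's test [11], run in parallel as in [8]. The lower bounds combine a product prior and a coordinatewise change of measure, as in [1, 4], with the van Trees inequality [5]. For two experiments we use a variant of the square-root allocation of [2], whose link to the Bhattacharyya coefficient was found in [12].

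## 2. Adaptive scheme

A *procedure* consists of finitely many experiments

$$y_{ij}=\sqrt{\phi_{ij}}\,\mu_i+\varepsilon_{ij},\quad i=1,\dots,n,\quad j=1,\dots,k, \tag{2}$$

followed by an estimate $\hat\mu$. The $\varepsilon_{ij}$ are independent and standard normal, and $k$ may depend on $n$. The energies $\phi_{ij}\ge0$ may depend on earlier experiments and on an independent randomization. They must satisfy $\sum_{i,j}\phi_{ij}\le n$ almost surely.

For $\beta\in(0,1)$ and $r>0$ write

$$L=\log n,\qquad s=n^{1-\beta},\qquad a=r\sqrt L,\qquad \lambda=L^{1/4}.$$

Let $S=\{i:\mu_i\neq0\}$. The class of signals and the risk are those of [10]:

$$\Theta_n(\beta,r)=\{\mu\in\mathbb R_+^n:\ |S|\le s,\ \mu_i\ge a\text{ for } i\in S\},\qquad R(\hat\mu;\beta,r)=\sup_{\mu\in\Theta_n(\beta,r)}\mathsf E\|\hat\mu-\mu\|^2 .$$

Let $R^*(\beta,r)$ be the infimum of this risk over all procedures, and $R_k^*(\beta,r)$ the infimum over those with at most $k$ experiments.

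For $\theta\in[0,1)$ put $\mathcal T_\theta=[\theta+L^{-1/8},\,1-L^{-3/2}]$. Our algorithm has two inputs: the share $t\in\mathcal T_0$ of energy given to screening, and a working amplitude $v\in[L^{1/3},L]$. Set $h=L^{-5}$ and $k_0=\lceil (t+2\lambda/v)/h\rceil$.

**Sequential distillation**

*Screening.* Start with $I_1=\{1,\dots,n\}$. At step $j=1,\dots,k_0$ give energy $h$ to each $i\in I_j$, and set

$$X_{ij}=\sqrt h\,(y_{i1}+\dots+y_{ij}),\qquad I_{j+1}=\{i\in I_j:\ X_{ij}>v(jh-t)/2\}.$$

Stop early if the next step would take the screening energy above $n(t+L^{-2})$. Let $I$ be the last set obtained.

*Cleaning.* If $0<|I|\le nL^{-6}$, spread energy $nL^{-2}$ evenly over $I$, and let $\hat S$ consist of those $i\in I$ whose new observation exceeds $L$ in absolute value. Otherwise put $\hat S=I$.

*Estimation.* In the last experiment, spread energy $\mathcal E=n(1-t-3L^{-2})$ evenly over $\hat S$. Put $\hat\mu_i=y_{ik}/\sqrt{\phi_{ik}}$ on $\hat S$ and $\hat\mu_i=0$ elsewhere.

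The algorithm leaves energy $nL^{-2}$ unused. We will spend it on a pilot experiment when $\beta$ and $r$ are unknown.

Define

$$F_{x,v}(t)=xv^2e^{-v^2t/2}+\frac{x^2}{n(1-t)},\qquad F=F_{s,a}.$$

The first term is the cost of the components lost in screening. The second is the cost of measuring the others with the remaining energy.

**Theorem 2.1**
*As $n\to\infty$, uniformly for $(\beta,r)$ in compact subsets of $(0,1)\times(0,\infty)$,*

$$R^*(\beta,r)\sim\min_{0\le t<1}F(t). \tag{3}$$

*Sequential distillation with $v=a$ and a suitable $t$ attains this risk. In particular, for fixed $\beta$ and $r$,*

$$R^*(\beta,r)\sim\begin{cases}\dfrac{r^2}{r^2-2\beta}\,n^{1-2\beta},& r^2>2\beta,\\[2mm] \kappa\, r^2\,n^{1-2\beta}\log n,& r^2=2\beta,\\[1mm] r^2\,n^{1-\beta-r^2/2}\log n,& r^2<2\beta,\end{cases}$$

*where $\kappa=\min_{x>0}\{e^x+1/(2x)\}\approx2.64$.*

In the range treated in [10] the optimal constant is therefore below $5/4$. The oracle constant $1$ is not attainable for any finite $r$. Since (3) is uniform, it also describes the transition when $r^2\to2\beta$.

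The next result concerns the number of experiments. Put

$$G(t)=\frac{\big(s+\sqrt{ns}\,e^{-a^2t/8}\big)^2}{n(1-t)}.$$

**Theorem 2.2**
*Fix $\beta\in(0,1)$ and $r>0$.*

*(a) If $r^2>2\beta$, then $R_3^*(\beta,r)\sim R^*(\beta,r)$. Three experiments attain the same risk when the non-zero components have arbitrary signs and $|\mu_i|\ge a$. If $r^2\le2\beta$, then $R_3^*(\beta,r)=n^{o(1)}R^*(\beta,r)$.*

*(b) With $\kappa_2=\min_{x>0}(1+e^x)^2/(8x)\approx1.62$,*

$$R_2^*(\beta,r)\sim\min_{0\le t<1}G(t)\sim\begin{cases}\dfrac{r^2}{r^2-4\beta}\,n^{1-2\beta},& r^2>4\beta,\\[2mm] \kappa_2\, r^2\,n^{1-2\beta}\log n,& r^2=4\beta,\\[1mm] \dfrac e4\, r^2\,n^{1-\beta-r^2/4}\log n,& r^2<4\beta.\end{cases}$$

Thus two experiments are never asymptotically optimal. The last result concerns unknown parameters.

**Theorem 2.3**
*(a) There is a procedure, depending on neither $\beta$ nor $r$, such that for all $\beta\in(0,1)$ and $r>0$*

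$$R(\hat\mu;\beta,r)\le(1+o(1))R^*(\beta,r)+o(1).$$

*Its risk is asymptotic to $R^*(\beta,r)$ whenever $\beta\le1/2$ or $r^2\le2(1-\beta)$.*

*(b) Let $\beta>1/2$ and $r_0^2>2\beta$. Every procedure with $R(\hat\mu;\beta,r_0)=O(n^{1-2\beta})$ satisfies, for each $r\ge r_0$,*

$$R(\hat\mu;\beta,r)\ge\frac{(1-o(1))\,n^{1-2\beta}}{1-\max\{2\beta/r^2,\ (4\beta-2)/r_0^2\}}. \tag{4}$$

*One procedure attains this bound for all $r\ge r_0$.*

For large $r$ the constant in (4) exceeds that of Theorem 2.1. Hence, for a given $\beta$, a procedure that is asymptotically minimax for every $r>0$ exists exactly when $\beta\le1/2$.

The lower bounds are proved in Section 3, and the proofs of the theorems are completed in Section 4. Throughout, $n$ is large enough. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$, and $\nu_n$ denotes any such quantity. Remainders in the risk bounds are uniform in the procedure, the signal, the inputs $t,v$, and $(\beta,r)$ in compact sets. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

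## 3. Optimal estimation

Let $b=a+L^{-2}$ and consider the density $g(u)=2L^2\sin^2(\pi L^2(u-a))$ on $[a,b]$. It vanishes at both endpoints, and its Fisher information is $\mathcal J=4\pi^2L^4$.

We use the van Trees inequality [5] in the following form. Suppose that the laws $\mathsf P_u$, $u\in[a,b]$, have densities smooth in $u$, with centred scores of variance $\mathcal I(u)$. Then every statistic $d$ satisfies

$$\int\mathsf E_u(d-u)^2g(u)\,du\ge\Big(\int\mathcal I(u)g(u)\,du+\mathcal J\Big)^{-1}. \tag{5}$$

In this section $p=(1-1/L)s/n$, and the $\mu_i$ are independent. Each is drawn from $g$ with probability $p$ and is zero otherwise. By Chernoff's bound, $\mathsf P(|S|>s-1)$ is negligible.

Projecting each $\hat\mu_i$ onto $[0,b]$ does not increase the loss for $\mu\in[0,b]^n$ and makes it at most $nb^2$. We work with the projected estimate. Its Bayes risk $B$ satisfies

$$R(\hat\mu;\beta,r)\ge B-\nu_n. \tag{6}$$

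**Proposition 3.1**
*Let $0<r_0\le r$ and $a_0=r_0\sqrt L$. For every procedure there is $t=t_n\in[0,1)$ such that both*

$$R(\hat\mu;\beta,r)\ge(1-o(1))F(t)\quad\text{and}\quad R(\hat\mu;\beta,r_0)\ge(1-o(1))\,a_0^2e^{-a_0^2t/2}.$$

*Proof*
If $B\ge F(0)$, take $t=0$ and use (6) and the inclusion $\Theta_n(\beta,r)\subseteq\Theta_n(\beta,r_0)$. We may therefore assume that $B\le2sa^2$.

Choose an index $J$ uniformly and independently of everything else. Let $\mathsf P_u$ be the joint law of $J$, the components $(\mu_i)_{i\ne J}$, the randomization and the observations when $\mu_J$ is set equal to $u$. Put

$$d=\hat\mu_J,\qquad T=\sum_j\phi_{Jj}\le n,\qquad X=\sum_j\sqrt{\phi_{Jj}}\,y_{Jj}.$$

Then $d\mathsf P_u/d\mathsf P_0=\exp(uX-u^2T/2)$. Under $\mathsf P_u$ the score $X-uT=\sum_j\sqrt{\phi_{Jj}}\,\varepsilon_{Jj}$ is a sum of martingale differences. Hence it is centred, $\mathcal I(u)=\mathsf E_uT$, and the Kullback–Leibler divergence $K(\mathsf P_0,\mathsf P_u)$ equals $u^2\mathsf E_0T/2$.

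Let $t_1=(1-p)\mathsf E_0T$. This is the expected share of the energy spent on zero components. The energy constraint and the definition of $B$ give

$$p\int\mathcal I(u)g(u)\,du\le1-t_1,\qquad B=n(1-p)\mathsf E_0d^2+np\int\mathsf E_u(d-u)^2g(u)\,du. \tag{7}$$

Consider the event $A=\{d\le1/L\}$. By (7) and Markov's inequality,

$$q:=1-\mathsf P_0(A)\le L^2\mathsf E_0d^2=O(L^3n^{-\beta}).$$

The data processing inequality, applied to the indicator of $A$, yields

$$\frac{u^2t_1}{2(1-p)}\ge(1-q)\log\frac1{\mathsf P_u(A)}+(1-q)\log(1-q)+q\log q.$$

Since $(p+q)b^2\to0$, we obtain

$$\mathsf P_u(A)\ge(1-o(1))e^{-u^2t_1/2}\quad\text{uniformly in }0<u\le b. \tag{8}$$

We now show that the two kinds of error add. Let $d'=\max(d,a)$. For $u\in[a,b]$,

$$(d-u)^2\ge(a-1/L)^2\,\mathbb I\{A\}+(d'-u)^2 .$$

Bound the first term by (8), using $b^2=a^2+o(1)$. Bound the second by (5) and (7). This gives

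$$B\ge(1-o(1))\Big(sa^2e^{-a^2t_1/2}+\frac{s^2}{n(1-t_1+p\mathcal J)}\Big).$$

Take $t=\max(t_1-p\mathcal J,0)<1$. Then $L(t_1-t)\to0$ and $1-t_1+p\mathcal J\le(1+o(1))(1-t)$, so the first assertion follows from (6).

Under $\mathsf P_{a_0}$ the signal belongs to $\Theta_n(\beta,r_0)$ outside an event of negligible probability. Therefore

$$R(\hat\mu;\beta,r_0)\ge(a_0-1/L)^2\big(\mathsf P_{a_0}(A)-\nu_n\big),$$

and (8) gives the second assertion. $\square$

**Proposition 3.2**
*One has $R_2^*(\beta,r)\ge(1-o(1))\min_{0\le t<1}G(t)$.*

*Proof*
By (6) it suffices to bound $B$. Conditioning on the randomization, we may assume that the procedure is deterministic. Write $t_i=\phi_{i1}$, $\bar t=n^{-1}\sum_it_i$ and $\alpha_i=a\sqrt{t_i}$. The energies $\psi_i=\phi_{i2}$ are functions of the first experiment, and $\sum_i\psi_i\le n(1-\bar t)$.

The set $U=\{i:t_i\le L\}$ has at least $n(1-1/L)$ elements. For $i\in U$, $u\in[a,b]$ and $y\ge0$,

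$$\varphi(y-u\sqrt{t_i})\ge e^{-(b^2-a^2)L/2}\varphi(y-\alpha_i)=(1-o(1))\varphi(y-\alpha_i). \tag{9}$$

Let $\mathsf E^{(i)}$ denote expectation over $(\mu_l,y_{l1})_{l\ne i}$. In the integrals below, $y$ is the value of $y_{i1}$. Given the first experiment and $(\mu_l)_{l\neq i}$, the second experiment has Fisher information $\psi_i$ about $\mu_i$. Applying (9) and then (5), we get

$$B\ge(1-o(1))\sum_{i\in U}\mathsf E^{(i)}\int_\lambda^\infty\frac{p\,\varphi(y-\alpha_i)}{\psi_i+\mathcal J}\,dy.$$

Put $f_i(y)=\varphi(y)+p\varphi(y-\alpha_i)$. By (9), the marginal density of $y_{i1}$ is at least $(1-o(1))f_i(y)$ for $y\ge0$ and $i\in U$. Also $\mathcal J\int_\lambda^\infty f_i\le\mathcal J(e^{-\lambda^2/2}+p)\le L^{-2}$. Hence

$$\sum_{i\in U}\mathsf E^{(i)}\int_\lambda^\infty(\psi_i+\mathcal J)f_i(y)\,dy\le(1+o(1))\,n(1-\bar t+L^{-2}).$$

The Cauchy–Schwarz inequality now gives

$$B\ge(1-o(1))\frac{\big(\sum_{i\in U}H_i\big)^2}{n(1-\bar t+L^{-2})},\qquad H_i=\int_\lambda^\infty\sqrt{p\,\varphi(y-\alpha_i)f_i(y)}\,dy. \tag{10}$$

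Let $t_*=\max(\bar t,L^{-1/8})$. Let $\ell$ be the tangent at $t_*$ to the convex function $t\mapsto e^{-a^2t/8}$, and let $\ell_+$ be its positive part. We claim that

$$H_i\ge(1-o(1))\big(p+\sqrt p\,\ell_+(t_i)\big). \tag{11}$$

We use the identity $\sqrt{\varphi(y)\varphi(y-\alpha)}=e^{-\alpha^2/8}\varphi(y-\alpha/2)$. If $\alpha_i\ge L^{1/3}$, splitting the integral at $3\alpha_i/4$ gives

$$H_i\ge p\,\Phi(\alpha_i/4)+\sqrt p\,e^{-\alpha_i^2/8}\big(\Phi(\alpha_i/4)-\Phi(\lambda-\alpha_i/2)\big),$$

which implies (11). If $\alpha_i<L^{1/3}$, then

$$H_i\ge\sqrt p\,e^{-\alpha_i^2/8}(1-\Phi(\lambda))\ge\sqrt p\,\exp(-L^{2/3}).$$

This also implies (11), because $\sqrt p\le n^{-\beta/2}$ and $\ell_+(t_i)\le\ell(0)\le\exp(-cL^{7/8})$ for some $c>0$.

For $i\notin U$ we have $\ell(t_i)<0$. Since $\ell$ is affine and decreasing,

$$\sum_{i\in U}\ell_+(t_i)\ge\sum_{i=1}^n\ell(t_i)=n\ell(\bar t)\ge ne^{-a^2t_*/8}.$$

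Thus $\sum_{i\in U}H_i\ge(1-o(1))(s+\sqrt{ns}\,e^{-a^2t_*/8})$. Moreover, $1-\bar t+L^{-2}\le(1+o(1))(1-t_*+L^{-2})$. Inequality (10) therefore yields $B\ge(1-o(1))G(t_*-L^{-2})$. $\square$

## 4. Loss under sequential distillation

We begin with two elementary facts. First, for fixed $\theta\in[0,1)$,

$$\min_{\mathcal T_\theta}F\sim\min_{[\theta,1)}F,\qquad \min_{\mathcal T_0}G\sim\min_{[0,1)}G. \tag{12}$$

Indeed, lowering $t$ to the right endpoint of $\mathcal T_\theta$ decreases $1/(1-t)$ and multiplies the exponentials by at most $\exp(a^2L^{-3/2}/2)\to1$. Raising $t\ge\theta$ to the left endpoint decreases the exponentials and multiplies $1/(1-t)$ by $1+o(1)$.

Second, let $M_t(u)=u^2\exp(-u^2t/2+2\lambda u)$. For $t\in\mathcal T_0$ this function decreases on $[a,\infty)$, because $at\ge rL^{3/8}$ is much larger than $\lambda$. Also, for some $c>0$,

$$M_t(a)\le n^{-r^2\theta/2}\exp(-cL^{7/8})\quad\text{for }t\in\mathcal T_\theta. \tag{13}$$

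### Proof of Theorem 2.1

Let $\mu\in\Theta_n(\beta,r)$. We analyse the algorithm for arbitrary inputs $t$ and $v$, since the case $v>a$ is needed for Theorem 2.3.

**Proposition 4.1**
*The probability that $|I|>nL^{-6}$ is negligible. If $\mu_i=u>0$, then*

$$\mathsf P(i\notin I)\le\begin{cases}\exp(-uvt/2),&u\ge v,\\ \exp(-u^2t/2+2\lambda u),&u<v.\end{cases}$$

*Proof*
Consider the screening without early stopping, driven by the same noise. The components then evolve independently. Let $\sigma_i\le k_0$ be the number of observations of component $i$, and let $\tau_i=h\sigma_i$ be the energy it receives. Then

$$\tau_i\le hk_0\le t+2\lambda/v+h\le2.$$

Suppose that $\mu_i=0$, and put $V_j=v(jh-t)/2-X_{ij}$, with $X_{i0}=0$. Since $V_{\sigma_i-1}<0$, we have

$$V_{\sigma_i}\le vh/2+\sqrt h\max_{j\le k_0}|\varepsilon_{ij}|.$$

Optional stopping gives $\mathsf EV_{\sigma_i}=v(\mathsf E\tau_i-t)/2$. Consequently,

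$$\mathsf E\tau_i\le t+h+\frac2v\sqrt{2h\log(2k_0)}=t+o(L^{-2}).$$

This component can survive all steps only if $X_{ik_0}>\lambda$, which has probability at most $e^{-\lambda^2/4}$.

The expected total energy is thus at most $nt+o(nL^{-2})+2s$. The expected number of survivors is at most $s+ne^{-\lambda^2/4}=o(nL^{-6})$. By Hoeffding's inequality [7], outside an event of negligible probability the total energy is at most $n(t+L^{-2})$ and there are at most $nL^{-6}$ survivors. In that case early stopping does not occur, which proves the first assertion.

Now let $\mu_i=u>0$. Early stopping can only enlarge $I$, so we may again ignore it. On the event that $i$ is discarded, the likelihood ratio of $u$ against $0$ for this component satisfies

$$\exp(uX_{i\sigma_i}-u^2\tau_i/2)\le\exp\big(-uvt/2+u(v-u)\tau_i/2\big).$$

For $u\ge v$ the right side is at most $e^{-uvt/2}$. For $u<v$ the bound on $\tau_i$ shows that it is at most $\exp(-u^2t/2+u\lambda+uvh/2)$, and $vh/2\le\lambda$. Integrating the likelihood ratio over the event of discarding gives the second assertion. $\square$

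As in [10], write $\mathsf E\|\hat\mu-\mu\|^2=R_1+R_2+R_3$, where the terms are the contributions of $\hat S\setminus S$, $\hat S\cap S$ and $S\setminus\hat S$. Given $\hat S$, each of its components has mean squared error $|\hat S|/\mathcal E$. Since $1-t\ge L^{-3/2}$, we have $\mathcal E\sim n(1-t)$.

*Estimation of $R_1$.* By the cleaning rule and Proposition 4.1,

$$\mathsf P(\hat S\not\subseteq S)\le\mathsf P(|I|>nL^{-6})+2ne^{-L^2/2}=\nu_n.$$

Hence $R_1\le (n^2/\mathcal E)\,\mathsf P(\hat S\not\subseteq S)$ is negligible.

*Estimation of $R_2$.* For the same reason,

$$R_2\le\frac{|S|^2}{\mathcal E}+\nu_n=(1+o(1))\frac{|S|^2}{n(1-t)}+\nu_n.$$

*Estimation of $R_3$.* When cleaning takes place, each component of $I$ receives energy at least $L^4$. A component with value $u$, $|u|\ge1$, is then lost with probability at most $e^{-L^4u^2/8}$. The contribution of cleaning to $R_3$ is therefore negligible, uniformly in the amplitudes.

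For screening, note that $u^2e^{-uvt/2}$ decreases on $[v,\infty)$, since $v^2t\ge4$. Let $N_v=|\{i:0<\mu_i<v\}|$. Proposition 4.1 gives

$$R_3\le|S|\,v^2e^{-v^2t/2}+N_vM_t(a)+\nu_n.$$

Adding the three bounds, we obtain

$$\mathsf E\|\hat\mu-\mu\|^2\le(1+o(1))F_{|S|,v}(t)+N_vM_t(a)+\nu_n. \tag{14}$$

Take $v=a$, so that $N_v=0$, and let $t$ minimize $F$ on $\mathcal T_0$. Together with (12) and Proposition 3.1, this proves (3).

It remains to minimize

$$F(t)=n^{1-2\beta}\Big[a^2n^{\beta-r^2t/2}+\frac1{1-t}\Big].$$

Let $r^2>2\beta$. The bracket is at least $a^2\to\infty$ for $t\le2\beta/r^2$. It is always at least $1/(1-t)$, and it tends to this value for each fixed $t>2\beta/r^2$. Hence, for every $\theta\in[0,1)$,

$$\min_{[\theta,1)}F\sim\frac{n^{1-2\beta}}{1-\max\{2\beta/r^2,\theta\}}. \tag{15}$$

If $r^2=2\beta$, the substitution $x=a^2(1-t)/2$ turns the bracket into $a^2(e^x+1/(2x))$. If $r^2<2\beta$, then $F(t)\ge sa^2e^{-a^2/2}$ for all $t$, with asymptotic equality at $t=1-L^{-3/2}$. $\square$

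### Proof of Theorem 2.2

(a) Allow arbitrary signs. Replace the screening by a single experiment with $\phi_{i1}=t\in\mathcal T_0$ for all $i$, and put $I=\{i:|y_{i1}|>\lambda\}$. With cleaning and estimation, this makes three experiments.

A zero component survives with probability at most $2e^{-\lambda^2/2}$, so $\mathsf P(|I|>nL^{-6})$ is again negligible. If $|\mu_i|=u\ge a$, then

$$u^2\,\mathsf P(i\notin I)\le u^2e^{-(u\sqrt t-\lambda)^2/2}\le M_t(a).$$

The bounds on $R_1$, $R_2$ and the cleaning loss do not involve signs. The risk is therefore at most

$$sM_t(a)+(1+o(1))\frac{s^2}{n(1-t)}.$$

If $r^2>2\beta$, take $t=2\beta/r^2+L^{-1/8}$. By (13) the first term is $o(n^{1-2\beta})$, and the second is asymptotic to $R^*(\beta,r)$. If $r^2\le2\beta$, the choice $t=1-L^{-3/2}$ gives risk at most $n^{1-\beta-r^2/2+o(1)}$.

(b) The lower bound is Proposition 3.2. For the upper bound fix $t\in\mathcal T_0$, and now put

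$$p=s/n,\qquad \alpha=a\sqrt t,\qquad x=p^{-1/2}e^{-\alpha^2/8},\qquad D=s(1+x).$$

Then $G(t)=D^2/(n(1-t))$. Use $\phi_{i1}=t$ and $\phi_{i2}=\psi_i$, where

$$w_i=\min\big\{1,\sqrt p\,e^{\alpha y_{i1}/2-\alpha^2/4}\big\},\qquad \psi_i=\frac{n(1-t)\,w_i}{\sum_lw_l}.$$

The estimate is $\hat\mu_i=\psi_i^{-1/2}y_{i2}\,\mathbb I\{y_{i2}>L\}$.

For a zero component, $\mathsf Ew_l\le\sqrt p\,e^{-\alpha^2/8}=px$. The variable $W_i=1+\sum_{l\ne i}w_l$ thus has mean at most $D+1$ and variance at most $D$. It is independent of $w_i$ and bounds $\sum_lw_l$ from above. Hence, for $\gamma\in\{1,3/2\}$,

$$\mathsf E\psi_i^{-\gamma}\le(1+o(1))\Big(\frac D{n(1-t)}\Big)^{\gamma}\,\mathsf Ew_i^{-\gamma}. \tag{16}$$

If $\mu_i=0$, then $\mathsf Ew_i^{-1}\le1+p^{-1/2}e^{3\alpha^2/8}$, which is bounded by a power of $n$. The risk of this component, $\mathsf E\psi_i^{-1}\cdot\mathsf E[\varepsilon_{i2}^2\mathbb I\{\varepsilon_{i2}>L\}]$, is therefore negligible.

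If $\mu_i\ge a$, then $y_{i1}\ge\alpha+\varepsilon_{i1}$, and so

$$\mathsf Ew_i^{-\gamma}\le1+p^{-\gamma/2}e^{-\gamma(2-\gamma)\alpha^2/8}. \tag{17}$$

On the event $\{y_{i2}\le L\}$ we have $\mu_i^2\le\mu_i^3\le(L+|\varepsilon_{i2}|)^3\psi_i^{-3/2}$. Consequently,

$$\mathsf E(\hat\mu_i-\mu_i)^2\le\mathsf E\psi_i^{-1}+(1+o(1))L^3\,\mathsf E\psi_i^{-3/2}.$$

By (16) and (17), the first terms sum over $S$ to at most $(1+o(1))G(t)$. The sum of the second terms, divided by $G(t)$, is at most

$$\frac{2L^3}{\sqrt{1-t}}\cdot\frac{\sqrt p+\sqrt x\,e^{-\alpha^2/32}}{\sqrt{1+x}}\le2L^4\big(\sqrt p+e^{-\alpha^2/32}\big).$$

This tends to zero, since $\alpha^2\ge r^2L^{7/8}$. With (12) we conclude that $R_2^*(\beta,r)\sim\min G$.

Finally, $G(t)=n^{1-2\beta}(1+n^{\beta/2-r^2t/8})^2/(1-t)$. If $r^2>4\beta$, the squared factor is at least $1$ and decreases in $t$. For fixed $t$ it tends to infinity when $t<4\beta/r^2$ and to $1$ when $t>4\beta/r^2$. This gives the first case. If $r^2=4\beta$, use $a^2(1-t)/8$ as the variable. If $r^2<4\beta$, then $G(t)\sim se^{-a^2t/4}/(1-t)$ uniformly in $t$, and the last expression is smallest at $1-t=4/a^2$. $\square$

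### Proof of Theorem 2.3

Fix $\theta\in[0,1)$. We choose the inputs of the algorithm from a pilot experiment. Draw a uniformly random set $Q$ of $m=\lfloor nL^{-6}\rfloor$ indices and give energy $L^4$ to each. This uses at most the reserved energy $nL^{-2}$.

Let $z_i$ be the pilot observations divided by $L^2$, and put

$$Q_+=\{i\in Q:z_i>1\},\qquad \hat s=\Big(1+\frac1L\Big)\frac nm\big(|Q_+|+L^4\big).$$

Let $\hat v$ be the point of $[L^{1/3},L]$ nearest to $\min_{i\in Q_+}z_i-1/L$, with $\hat v=L$ if $Q_+$ is empty. Let $\hat t$ minimize $F_{\hat s,\hat v}$ on $\mathcal T_\theta$. Run sequential distillation with inputs $\hat t,\hat v$ on fresh observations, and call the result $\hat\mu^\theta$.

Let $\mu\in\Theta_n(\beta,r)$ and $Z=|Q\cap S|$. Each of the following statements fails with negligible probability.

1. All pilot errors are at most $L$ in absolute value. Then $Q_+=Q\cap S$ and $|z_i-\mu_i|\le1/L$ on $Q$.
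2. If $|S|\ge L^8$, the set $Q$ contains one of the $\lceil L^8\rceil$ smallest non-zero components, with ties broken by index. The probability of failure is at most $(1-m/n)^{L^8}\le e^{-L^2/2}$.
3. One has $|Z-\mathsf EZ|\le\Delta$, where $\Delta=\mathsf EZ/(2L)+L^4$. Bernstein's bound remains valid for sampling without replacement by [7, Theorem 4]. It bounds the probability of failure by $2\exp\{-\Delta^2/(2\mathsf EZ+2\Delta)\}\le2e^{-L^3/6}$.

When all three hold, we have

$$|S|\le\hat s\le(1+o(1))s,\qquad \hat v\ge a-2/L,\qquad N_{\hat v}\le L^8.$$

The first pair of inequalities uses $\mathsf EZ=m|S|/n$, and the last uses $\hat v\le\min_{i\in Q\cap S}\mu_i$.

For $t\in\mathcal T_0$ the function $v^2e^{-v^2t/2}$ decreases on $[L^{1/3},\infty)$, and $(a-2/L)^2=a^2-o(1)$. Hence

$$F_{|S|,\hat v}(\hat t)\le F_{\hat s,\hat v}(\hat t)=\min_{\mathcal T_\theta}F_{\hat s,\hat v}\le(1+o(1))\min_{\mathcal T_\theta}F.$$

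Apply (14) conditionally on the pilot experiment. Its right side is $O(nL^2)$ for all inputs, so the failure of statements 1–3 contributes a negligible amount. By (12) and (13),

$$R(\hat\mu^\theta;\beta,r)\le(1+o(1))\min_{[\theta,1)}F+o\big(n^{-r^2\theta/2}\big). \tag{18}$$

(a) Take $\theta=0$ in (18) and use (3). The remainder $o(1)$ is absorbed whenever $\min F$ stays away from zero. This happens for $\beta\le1/2$, since $F\ge n^{1-2\beta}$. It also happens for $r^2\le2(1-\beta)$, since $F\ge a^2n^{1-\beta-r^2/2}$.

(b) Take $\theta=(4\beta-2)/r_0^2$, which lies in $(0,1)$. For $r\ge r_0$ the remainder in (18) is $o(n^{1-2\beta})$. By (15), the procedure $\hat\mu^\theta$ attains the right side of (4).

The converse is a constrained risk argument in the spirit of [3]. Suppose that $R(\hat\mu;\beta,r_0)=O(n^{1-2\beta})$, and let $t$ be given by Proposition 3.1. The second inequality of that proposition implies

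$$L\,n^{-r_0^2t/2}=O\big(n^{-r_0^2\theta/2}\big).$$

Thus $t\ge\theta$ for large $n$. The first inequality of the proposition and (15) now give (4). $\square$

## 5. Concluding remarks

Above the threshold $r^2=2\beta$, the minimax risk is attained by giving the share $2\beta/r^2$ of the energy to the search and the rest to estimation. Below the threshold, almost all energy goes to the search, and the risk comes from the missed components. For $\beta<1/2$ the threshold lies below the level $r^2=2(1-\beta)$ of exact support recovery, so the oracle order of the risk does not require recovering the support.

The same value $\beta=1/2$ governs adaptation to $r$. Beyond it the oracle risk tends to zero, and the possibility of a single weak component among strong ones already affects the optimal design.

For $r^2\le2\beta$ our exact constants use $O(\log^5 n)$ experiments and rely on the positivity of the signal. In that range we have not determined the exact risk for a fixed $k\ge3$ or for signals of arbitrary sign. The logarithmic tuning parameters were chosen to simplify the proofs and are not intended for moderate $n$.
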